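# Arithmetic Is Stronger than Selection for Estimating Quantiles on a Tree

Claude

*Autonomous unpublished manuscript*

A tree estimator places $N$ independent observations at the leaves of a tree and lets each node send one short summary to its parent. This paper shows that the precision with which a tree can estimate a fixed quantile depends on whether its nodes may use arithmetic. We give a randomized rule, the same at every node, whose summaries occupy $O(\log N)$ bits and whose estimate differs from the sample quantile by $o(N^{-1/2})$ in probability. This holds on every binary tree fixed in advance, for every distribution function with a positive derivative at the quantile. The order $\log N$ cannot be reduced. In contrast, suppose that the nodes of a complete binary tree may only compare observations and forward at most $k$ of them, together with any number of counters. For continuous distributions the best rate is then $N^{-\alpha_k+o(1)}$, where $1/2-\alpha_k$ lies between constant multiples of $k^{-17}$ and $k^{-2}\log k$ for $k\ge2$. Thus a constant number of machine words attains the precision of the sample quantile, while no constant number of selected observations attains even its exponent.

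## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent observations with distribution function $F(x)=P(X<x)$. Fix $0<q<1$ and suppose that

$$F(\zeta)=q,\qquad F\text{ is differentiable at }\zeta,\qquad f=F'(\zeta)>0. \tag{1}$$

Write $F_N(x)$ for the fraction of the observations below $x$. Ghosh [3] proved that under (1) the sample quantile $z_q$ satisfies

$$z_q=\xi+o_P(N^{-1/2}),\qquad\text{where}\quad \xi=\zeta-\frac{F_N(\zeta)-q}{f}. \tag{2}$$

It is therefore asymptotically normal with variance $q(1-q)/(Nf^2)$.

Pearl [12] proposed to save storage by estimating $\zeta$ with a tree in which each node selects one of the values of its children. The error of such a scheme has order $N^{-\alpha}$, and he called $\alpha$ its figure of merit. For his minimax tree, and for the iterated median later studied as the remedian [13], this figure is below $1/2$. He closed by asking what trees could compute if their nodes combined selection with arithmetic.

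We answer that question for the task that prompted it.

*With arithmetic, no precision need be lost.* Under (1) alone, a randomized rule with summaries of $O(\log N)$ bits produces an estimate equal to $z_q+o_P(N^{-1/2})$ on any binary tree fixed in advance (Theorem 1). The rule needs to know only $q$ and a polynomial upper bound on $N$.

*With selection, a power of $N$ must be lost.* Let $F$ be continuous, and let each node of a complete binary tree forward at most $k$ observations, chosen by comparisons. The best figure of merit is then $1/2-k^{-\Theta(1)}$ (Theorem 2). The loss persists if the nodes are randomized, follow different rules, and report the outcome of every comparison ever made.

The difficulty is that information in a tree travels only upward. A sequential method can compare each new observation with an estimate based on all earlier ones. Stochastic approximation attains the variance of $z_q$ in this way with a few registers [15], and for the median comparisons and counters suffice [10]. In a balanced tree, a node with $n$ leaves below it knows $\zeta$ only to within about $n^{-1/2}$, yet its summary must remain useful at the scale $N^{-1/2}$.

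Earlier methods for combining summaries pay for this in storage or in precision. Quantile sketches for arbitrary inputs [1, 5, 9] use at least order $1/\varepsilon$ words for rank error $\varepsilon N$, hence order $\sqrt N$ words at the precision sought here. Averaging the quantiles of subsamples preserves the limit law, in general, only when there are $o(\sqrt N)$ subsamples [16]. The multiresolution estimator of [14] uses short messages, but it assumes a loss with Lipschitz gradient, sends all the messages to one server, and loses logarithmic factors in its error bound.

On the negative side, a logarithmic separation in space between deterministic comparison-based and unrestricted sketches is known for worst-case inputs [2, 5]. Losses of information that accumulate over the levels of a tree have been established for messages from a fixed finite alphabet [7, 8]. Our lower bound concerns random inputs and messages of unbounded length, and it needs a different argument.

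## 2. THE TOKEN QUANTILE ESTIMATOR

The construction borrows four devices: the dyadic decomposition of a rank [4], the sampling of fine scales at a reduced rate [14], inverse-probability weights [6], and a shrinking window around the quantile [11]. To bring the storage down to $O(\log N)$ bits we use two sampling rates, with an unbiased conversion from the higher to the lower.

The map $x\mapsto\frac12\bigl(1+x/(1+|x|)\bigr)$ has a continuous positive derivative. By applying it to the data and its inverse to the estimate, we may assume that the observations lie in $(0,1)$.

Let $H$ be an integer with $\log_2N\le H=O(\log N)$. Put $\Gamma_j=2^{-j}\mathbb Z\cap[0,1)$, and call $[x,x+2^{-j})$, for $x\in\Gamma_j$, a *cell of scale $j$*. If the $j$th binary digit of $X$ is 0, let $Q_j(X)$ be the cell of scale $j$ immediately to the right of the one containing $X$. Otherwise let $Q_j(X)$ be empty.

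Thus $x\in Q_j(X)$ exactly when $x>X$ and the two numbers first differ in digit $j$. For $x\in\Gamma_J$ this forces $j\le J$, so

$$\mathbf 1\{X<x\}=\sum_{j\le J}\mathbf 1\{x\in Q_j(X)\}. \tag{3}$$

At most one term is nonzero, and $x\in Q_j(X)$ implies $|x-X|<2^{1-j}$.

Let $K$ and $K_0$ be the least powers of two that are at least $H^{1.1}$ and $H^{0.8}$, respectively. Set

$$r_j=\min(1,K2^{-j}),\qquad p_j=\min(1,K_02^{-j}).$$

For each $1\le j\le H$ with $Q_j(X)\neq\emptyset$, the leaf holding $X$ creates, independently with probability $r_j$, a *light token* with cell $Q_j(X)$ and weight $1/r_j$. To *thin* a light token is to turn it into a *heavy token* of weight $1/p_j$ with probability $p_j/r_j$, and to delete it otherwise. Heavy tokens are never thinned. All weights are integers.

By (3), for $x\in\Gamma_H$ the total weight of the tokens whose cells contain $x$ is an unbiased estimate of the number of observations below $x$. Thinning preserves this property.

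**The summary.** A node sends the following items:

- the number $n$ of leaves below it;
- a *center* $z\in\Gamma_H$;
- a *window* $W$, which is a nonempty set of consecutive points of $\Gamma_H$;
- an integer-valued function on $W$, called the *offset*;
- a table of light tokens and a table of heavy tokens.

For $x\in W$, let $G(x)$ be the offset at $x$ plus the weights of the tabulated tokens whose cells contain $x$.

To *restrict* a summary to a window $W$, discard the tokens whose cells miss $W$. Then remove the tokens whose cells are longer than the diameter of $W$, adding their contributions to the offset. This leaves $G$ unchanged on $W$. Windows only shrink on the way to the root, so the offset can jump only at multiples of the least dyadic length exceeding the diameter of $W$. It therefore has at most two pieces, and everything except the tables takes $O(H)$ bits.

**The code for a table.** Choose an interval $I\subset[0,1)$ that meets every cell in the table, and a scale $0\le a\le H$. Record $a$ and the first $H$ digits of the endpoints of $I$. For each $j\le a$, list the multiplicities of all cells of scale $j$ that meet $I$, using $O(1+\log(1+t))$ bits for multiplicity $t$. Finally, for each cell of scale $a$ that meets $I$, list the finer tokens inside it, using $O(j-a)$ bits for a token of scale $j$. The shortest such description is used.

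**The rule at a node.** For a node with $n$ leaves put

$$m=2^{\lfloor\log_2n\rfloor},\qquad j(m)=\lfloor\tfrac12\log_2m\rfloor,\qquad \rho_m=H^{0.2}/\sqrt m .$$

The node performs four steps.

1. Let $W'$ be the intersection of its children's windows. Add their offsets on $W'$ and pool their tables.
2. If a child has the same value of $m$, adopt its center; there is at most one such child. Otherwise let $z$ minimize $|G(x)-qn|$ over $W'\cap\Gamma_{j(m)}$.
3. Thin every tabulated light token whose cell misses $[z-4\rho_m,z+4\rho_m]$.
4. Restrict the summary to the largest window of the form $W'\cap[z-R,z+R]$ for which the result occupies at most $C_0H$ bits.

Here $C_0$ is an absolute constant, determined in Section 3(v). A leaf starts with its own tokens, offset zero, $z=0$ and $W'=\Gamma_H$, and performs Step 4. If a step is impossible, the node sends a failure symbol, which its ancestors pass on. The limit on the length of a summary therefore holds on every input.

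**The estimate.** Let $J=\lceil\log_2(\sqrt N\ln H)\rceil$. Using the summary of the root, let $\hat\zeta$ minimize $|G(x)-qN|$ over

$$W\cap\Gamma_J\cap[z-2\rho_m,z+2\rho_m]. \tag{4}$$

If this set is empty, or a failure has occurred, the output is arbitrary.

The two kinds of token serve different purposes. Light tokens are numerous enough to give full precision, but can be stored only in a narrow interval, which may miss $\zeta$ at some nodes. Heavy tokens are less precise, but can be stored in a window wide enough to contain $\zeta$ at all nodes simultaneously. A miss by the narrow interval then costs some variance and introduces no bias.

## 3. ESTIMATION ACCURACY

Fix $F$ satisfying (1) and a binary tree with $N$ leaves. In this section $c$ and $C$ denote positive constants depending only on $F$ and $q$, and $N$ is sufficiently large. No bound depends on the shape of the tree.

Put $\Delta(x)=|F(x)-q|$ and $U(r)=[\zeta-r,\zeta+r]$. By (1) and monotonicity there is a $c_1>0$ such that

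$$c_1|x-\zeta|\le\Delta(x)\le C|x-\zeta|\qquad(0\le x\le1). \tag{5}$$

Also, $P(X\in U(r))$ is at most $Cr$ for all $r$, and equals $(2f+o(1))r$ as $r\to0$.

**(i) The contribution of one observation.** For $x\in[0,1)$ and $b\le H$,

$$\sum_{j\le b}2^jP\bigl(x\in Q_j(X)\bigr)\le 8fH+C2^b|x-\zeta|. \tag{6}$$

To see this, first take the scales with $2^{-j}\ge|x-\zeta|$. For these, $x\in Q_j(X)$ implies $X\in U(3\cdot2^{-j})$. Each term is then at most $7f$, apart from a bounded number of initial terms with bounded sum. For the remaining scales the events are disjoint, and each implies $X\in U(3|x-\zeta|)$.

**(ii) Concentration.** For an internal node $v$ and any $x\in\Gamma_H$, let $G_v(x)$ be the total weight, at the time of Step 2 at $v$, of all tokens created below $v$ whose cells contain $x$. A token deleted by thinning has weight zero. A token that was discarded in a restriction, absorbed in an offset, or lost in a failure keeps its last weight. In the absence of failures, $G_v$ agrees on $W'$ with the function used by $v$.

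Let $P_i$ denote probability conditional on $X_i$ and on the tokens created by leaf $i$. Put $\beta=\max(1,\sqrt m/K_0)$. We claim that for every $i$, every $x\in\Gamma_{j(m)}$ and every $u\ge\max(\Delta(x),4/\sqrt m)$,

$$P_i\Bigl(|G_v(x)-nF(x)|>\frac{nu}2\Bigr)\le2\exp\Bigl[-\min\Bigl(\frac{nu^2K_0}{576fH},\ \frac{cnu}{\beta}\Bigr)\Bigr]. \tag{7}$$

Toss in advance, for every token, the coin that would decide its thinning. Let $G^*_v(x)$ be the total weight that would result if all these coins were used. Whether a coin is used is determined by the data, the created tokens, and the coins used before it. Given the data, the created tokens and the coins used so far, the unused coins therefore retain their original law. Hence $G_v(x)$ is the conditional expectation of $G_v^*(x)$ given this information. By Jensen's inequality, bounds on the exponential moments of $G_v^*(x)$ apply also to $G_v(x)$, and this remains true under $P_i$.

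Now $G_v^*(x)$ is a sum of $n$ independent variables $Y$, one for each leaf, with $0\le Y\le\beta$ and $EY=F(x)$. By (5), (6), and $H/K_0\to\infty$,

$$EY^2=\sum_{j\le j(m)}\frac{P(x\in Q_j(X))}{p_j}\le1+\frac{8fH+C\sqrt m\,|x-\zeta|}{K_0}\le\frac{9fH}{K_0}+C\beta u .$$

Conditioning on leaf $i$ affects at most one summand, which differs from $F(x)$ by at most $\beta\le\sqrt m\le nu/4$. Apply the exponential-moment form of Bernstein's inequality to the other summands, with deviation $nu/4$. The resulting exponent is at least

$$\frac{nu^2}{32\,(9fH/K_0+C\beta u)},$$

which gives (7).

**(iii) The position of a center.** Let $\mathcal E_v(s)$ be the event

$$|G_v(x)-nF(x)|\le\tfrac n2\max(\Delta(x),s)\quad\text{for all }x\in\Gamma_{j(m)}.$$

Let $x_0$ be the largest point of $\Gamma_{j(m)}$ not exceeding $\zeta$, so that $|x_0-\zeta|\le2/\sqrt m$. We use only values of $s$ for which $s\sqrt m\to\infty$, and so may assume $\Delta(x_0)\le s/2$.

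On $\mathcal E_v(s)$ we have $|G_v(x_0)-qn|\le ns$, whereas $|G_v(x)-qn|>ns$ at every grid point with $\Delta(x)>2s$. Consequently, if $v$ computes a new center $z$,

$$\mathcal E_v(s)\ \text{ and }\ x_0\in W'\quad\text{imply}\quad\Delta(z)\le2s. \tag{8}$$

We apply this with a wide tolerance and with a narrow one. Define the nonincreasing radii

$$w_m=\begin{cases}1,&m\le H^{1.15},\\[2pt] \min\Bigl(H^{-0.02},\ \dfrac{300H}{\sqrt{fK_0m}}\Bigr),&m>H^{1.15}.\end{cases}$$

These appear only in the analysis; the nodes do not know $f$. We claim that for $m>H^{1.15}$,

$$P\bigl(\mathcal E_v(fw_m/4)\text{ fails}\bigr)\le2^{-8H}. \tag{9}$$

Suppose first that $w_m$ equals the second entry of the minimum. With $u=\max(\Delta(x),fw_m/4)$, the first exponent in (7) is at least $9H$. The second is at least $cH^{0.6}\min(\sqrt m,K_0)\ge cH^{1.175}$.

In the other case $m\le CH^{1.24}\le K_0^2$, so $p_j=r_j=1$ for $j\le j(m)$. Then $G_v(x)$ is an exact count, and Hoeffding's inequality gives the bound $2\exp(-cH^{1.11})$ at each grid point. In both cases (9) follows by summing over at most $2^H$ points.

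For the narrow tolerance take any $m$ and put $u=\max(\Delta(x),c_1\rho_m/2)$. Since $u\sqrt m\ge cH^{0.2}$ and $n/\beta\ge\sqrt m$, both exponents in (7) are at least

$$cu\sqrt m\ \ge\ c'\max\bigl(H^{0.2},\sqrt m\,|x-\zeta|\bigr).$$

The points of $\Gamma_{j(m)}$ are at least $1/\sqrt m$ apart. Summing over them gives, for every $i$,

$$P_i\bigl(\mathcal E_v(c_1\rho_m/2)\text{ fails}\bigr)\le\exp(-cH^{0.2}). \tag{10}$$

**(iv) The length of a table.** Let $A\ge1$ and $0<\ell\le1$. Consider a random collection of tokens with $t_j$ members of scale $j$. Suppose that the $t_j$ are independent, that each is a sum of independent indicators, and that

$$Et_j\le\Lambda2^{-j},\qquad\Lambda\ell\le AH^2. \tag{11}$$

We show that the following holds with probability at least $1-2^{-8H}$.

> (T) Every subcollection whose cells have length at most $H\ell$ and meet a common interval of length at most $\ell$ has a code of $O(H)$ bits. The implied constant depends only on $A$.

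Increase $\Lambda$ so that $\Lambda\ell=AH^2$, and put $a=\lceil\log_2(\Lambda/H)\rceil$. Then $Et_j\le H2^{a-j}$ and $H\le\ell2^a\le2AH$.

A sum $T$ of independent indicators satisfies $P(T\ge t)\le2^{-t}$ whenever $t\ge6ET$. Hence, except with probability $H2^{-10H}$,

$$t_j\le10H2^{a-j}\qquad(j\le a).$$

For $S=\sum_{j>a}(j-a)t_j$ we have

$$E(3/2)^S\le\exp\Bigl(H\sum_{i\ge1}(3/4)^i\Bigr)=e^{3H},$$

so $S\le30H$ except with probability $2^{-13H}$.

Assume these bounds and use the code with scale $\min(a,H)$. The tokens of scales above $a$ cost $O(S)=O(H)$ bits.

For a scale $j\le a$ with $2^{-j}\le\ell$, at most $3\ell2^j\le6AH2^{j-a}$ cells meet the interval. By concavity of the logarithm their multiplicities cost $O\bigl(H2^{j-a}(1+a-j)\bigr)$ bits. These costs sum to $O(H)$, and the same cell count bounds the separators between the lists of finer tokens.

At each scale with $2^{-j}>\ell$, at most two cells meet the interval. Only the $O(\log H)$ such scales with $2^{-j}\le H\ell$ can be occupied, and there $t_j\le20AH^3$. This accounts for another $O(H+\log^2H)$ bits and proves (T).

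**(v) The windows retain the quantile.** We now show that there is an event $\Omega$, with $P(\Omega)\ge1-2^{-6H}$, on which no failure occurs and every node satisfies

$$|z-\zeta|\le w_m,\qquad W\supseteq\Gamma_H\cap U(w_m). \tag{12}$$

For a node $v$, let $\nu$ be the number of observations below it that lie in $U(11w_m)$. If $m\le H^{1.15}$, we use $\nu\le2m$. Otherwise $E\nu\le46fmw_m$ and $mw_m\ge cH^{1.13}$, so

$$\nu\le300fmw_m \tag{13}$$

except with probability $2^{-8H}$.

Condition on the data, assuming (13) when $m>H^{1.15}$. We apply (iv) to two collections of tokens created by these $\nu$ observations.

The first consists of the tokens whose thinning coin would make them heavy. Take $\Lambda=\nu K_0$ and $\ell=\min(1,4w_m)$. For $m\le H^{1.15}$ we have $\Lambda\ell\le4H^{1.95}$. For larger $m$,

$$\Lambda\ell\le1200fmK_0w_m^2\le1200\cdot300^2H^2 .$$

The unknown $f$ has cancelled, so (11) holds with an absolute $A$.

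The second consists of all the tokens created by these observations. Take $\Lambda=\nu K$ and $\ell=\min(1,8\rho_m)$. Then $\Lambda\ell$ is at most $32H^{1.875}$ for $m\le H^{1.15}$, and at most $CH^{1.9}$ otherwise. Both bounds are eventually below $H^2$. In both ranges we also have $\min(1,4w_m)\le H\ell$.

Let $\Omega$ be the event that, at every node, (T) holds for both collections and, when $m>H^{1.15}$, so do (13) and $\mathcal E_v(fw_m/4)$. There are fewer than $2^{H+1}$ nodes, which gives the stated probability.

On $\Omega$ we prove (12) upward from the leaves. Since $w_m$ is nonincreasing, $W'\supseteq\Gamma_H\cap U(w_m)$, and in particular $x_0\in W'$. The bound on $z$ is trivial when $w_m=1$, and follows from the induction hypothesis when the center is adopted from a child. Otherwise (8) gives $\Delta(z)\le fw_m/2$. Since $w_m\le H^{-0.02}$, condition (1) and monotonicity yield $|z-\zeta|\le w_m$.

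Now try $R=2w_m$ in Step 4. The resulting window contains $\Gamma_H\cap U(w_m)$, lies in $U(3w_m)$, and has diameter at most $4w_m$. A token left in a table has a cell of length at most $4w_m$ that meets this window. It was therefore created by an observation in $U(11w_m)$.

Thus the heavy table is covered by (T) for the first collection. By Step 3, the light table is covered by (T) for the second. The summary has at most $C_0H$ bits for a suitable absolute $C_0$. The window actually chosen is at least as large as the one tried, and (12) follows.

**(vi) The error of the count at the root.** Let $\rho$ be the value of $\rho_m$ at the root. Extend the final function $G$ to all of $\Gamma_H$ as in (ii). We claim that

$$E\bigl(G(x)-NF_N(x)\bigr)^2\le CNH^{-0.1}\qquad\bigl(x\in\Gamma_J\cap U(3\rho)\bigr). \tag{14}$$

Reveal the data, then the creation of the tokens, and then the thinning coins in the order in which they are used. This writes $G(x)-NF_N(x)$ as a sum of martingale differences. If $x\in Q_j(X_i)$, the creation step for the pair $(i,j)$ has conditional variance $1/r_j-1\le2^j/K$. Thinning that token, if it occurs, has conditional variance

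$$\frac1{r_j}\Bigl(\frac1{p_j}-\frac1{r_j}\Bigr)\le\frac{2^j}{r_j}.$$

Since $x\in U(3\rho)$, a token whose cell contains $x$ can be thinned only at a node with $|z-\zeta|>\rho_m$. On the path from leaf $i$ to the root, nodes with the same $m$ have the same center. So at most $H+1$ centers occur, however deep the tree is, and each was computed at a node determined by the tree alone.

The center of the leaf itself is harmless because $\rho_1>1$. By (5), (8) and (10), the probability that the token $(i,j)$ is created, contains $x$, and is thinned is at most

$$P\bigl(x\in Q_j(X)\bigr)\,r_j\,He^{-cH^{0.2}}+P(\Omega^c).$$

We also have $2^J|x-\zeta|\le CH^{0.2}\ln H$. Summing over $i$ and $j\le J$, and using (6), bounds the left side of (14) by

$$CNH\bigl(K^{-1}+He^{-cH^{0.2}}\bigr)+NH4^H2^{-6H}.$$

This proves (14).

**(vii) The error of the estimate.** With $\xi$ as in (2), put $e(x)=G(x)/N-q-f(x-\xi)$. Then

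$$e(x)=\Bigl[\frac{G(x)}N-F_N(x)\Bigr]+\bigl[F_N(x)-F_N(\zeta)-F(x)+q\bigr]+\bigl[F(x)-q-f(x-\zeta)\bigr].$$

Let $x\in\Gamma_J\cap U(3\rho)$. The first two brackets have second moments at most $CH^{-0.1}/N$ and $C\rho/N$. The third is $o(|x-\zeta|)$, uniformly. Moreover,

$$\sum_{x\in\Gamma_J}\bigl(1+\sqrt N|x-\zeta|\bigr)^{-2}\le C\ln H .$$

Since $(H^{-0.1}+\rho)\ln H\to0$, Chebyshev's inequality and a union bound give

$$\max_{x\in\Gamma_J\cap U(3\rho)}\frac{|e(x)|}{N^{-1/2}+|x-\zeta|}=o_P(1). \tag{15}$$

Let $x^*$ be a point of $\Gamma_J$ nearest to $\xi$, so that $x^*-\zeta=O_P(N^{-1/2})$. By (8), (10) and (12), with probability tending to one the center of the root lies in $U(\rho)$, and the set (4) contains $x^*$ and lies in $U(3\rho)$. The definition of $\hat\zeta$ then gives

$$f|\hat\zeta-\xi|\le f2^{-J}+|e(x^*)|+|e(\hat\zeta)|\le o_P(1)\bigl(N^{-1/2}+|\hat\zeta-\xi|\bigr).$$

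Hence $\hat\zeta-\xi=o_P(N^{-1/2})$. Together with (2), this establishes the first result.

**THEOREM 1.** *Fix $0<q<1$ and let $\log_2N\le H=O(\log N)$. The randomized rule of Section 2 depends only on $q$ and $H$, and sends at most $C_0H$ bits along each edge, where $C_0$ is absolute. For every $F$ satisfying (1), and every sequence of binary trees with $N$ leaves fixed in advance,*

$$\sqrt N\,(\hat\zeta-z_q)\to0\quad\text{in probability}.$$

*In particular, $\sqrt N(\hat\zeta-\zeta)$ converges in distribution to the normal law with mean zero and variance $q(1-q)/f^2$.*

## 4. THE ACCURACY OF TREE-SELECTION SCHEMES

Consider the complete binary tree with $N=2^H$ leaves. In a *selection scheme of width $k$*, each node $v$ sends a message $M_v=(\tau_v,y_v)$. Here $y_v$ is a list of at most $k$ of the observations that $v$ received, and $\tau_v$ is a finite string of any length. A leaf receives only its own observation.

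The string and the choice of observations are functions of the children's strings and of the relative order of the observations received. These functions may depend on $v$, on $N$, and on a shared random seed independent of the data. The estimate $\hat\zeta$ is the first observation in the list of the root; an empty list counts as an error.

For continuous $F$, the law of $F(\hat\zeta)$ does not depend on $F$. Define the figure of merit $\alpha_k$ as the supremum of those $\alpha$ for which, for all large $H$, some scheme of width $k$ satisfies

$$P\bigl(|F(\hat\zeta)-q|\le N^{-\alpha}\bigr)\ge\tfrac12 .$$

Parts (i)–(iii) bound $\alpha_k$ from above, and part (iv) bounds it from below. For the upper bound we fix the seed and take $F$ to be the standard normal distribution.

**(i) The information in a message.** Put

$$s_v=E\Bigl[\sum_{i\text{ below }v}X_i\ \Big|\ M_v\Bigr],\qquad I_v=Es_v^2 .$$

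Thus $I_v$ is the Fisher information in $M_v$ about a common translation of the data. Adding $t$ to all the observations below $v$ leaves $\tau_v$ unchanged and adds $t$ to every entry of $y_v$. Write $\partial_v$ for the derivative along this translation.

If $g$ is a bounded function of $M_v$ that is Lipschitz along the translation, Gaussian integration by parts gives

$$E[\partial_vg]=E[g\,s_v]. \tag{16}$$

The same identity holds for a simultaneous translation of several disjoint subtrees, with the sum of their variables $s$ on the right. It also holds conditionally on the messages of other disjoint subtrees.

Let $L$ be an interval. Take $g$ to be the length of the part of $L$ below the $i$th entry of $y_v$, or zero if there is no such entry. Then (16) yields

$$P(\text{the $i$th entry of $y_v$ lies in }L)\le|L|\sqrt{I_v}. \tag{17}$$

If $v$ has children $u$ and $u'$, then $s_v=E[s_u+s_{u'}\mid M_v]$, where $s_u$ and $s_{u'}$ are independent and centered. Hence

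$$I_v\le I_u+I_{u'},\qquad Es_v^4\le Es_u^4+Es_{u'}^4+6I_uI_{u'} . \tag{18}$$

**(ii) A fixed fraction of the information is lost.** Let $D=2^b$ be the least power of two that is at least $2^{15}k^3$, and put

$$\gamma=\frac1{5000\,k^4D^4}.$$

Let $u$ range over the $D$ descendants of $v$ that lie $b$ levels below it. We prove that, for any $B>0$,

$$\text{if }\ I_u\le B\ \text{ and }\ Es_u^4\le6B^2\ \text{ for all }u,\quad\text{then}\quad I_v\le(1-\gamma)DB. \tag{19}$$

The idea is that most of these subtrees have no representative in $y_v$, and such a subtree can be translated slightly without changing $M_v$.

Put $s=\sum_us_u$. Then $s_v=E[s\mid M_v]$, so

$$I_v=Es^2-E(s-s_v)^2,\qquad Es^2\le DB. \tag{20}$$

We may assume $Es^2>DB/2$, since otherwise (19) is immediate.

Let $d_u$ be the least distance between an entry of $y_u$ and an entry of one of the other $D-1$ lists, with $d_u=\infty$ if there is no such pair. Let $\chi_u$ be the indicator that no entry of $y_u$ appears in $y_v$. Define

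$$\delta=\frac1{128k^2D^2\sqrt B},\qquad a_u=\chi_u\min(1,d_u/\delta),\qquad Z_u=a_us_u-\partial_ua_u .$$

By (17) and independence,

$$P(d_u<\delta\mid M_u)\le2k^2D\delta\sqrt B=\frac1{64D}. \tag{21}$$

Translate the subtree of $u$, keeping the others fixed. The relative order of the entries of the $D$ lists changes only at the finitely many positions where $d_u=0$. Between these positions, all strings and selections from this level up to $v$ are constant. So $\chi_u$ is constant there, and if $\chi_u=1$ then $M_v$ is constant too.

It follows that, for every bounded measurable $\varphi$, the product $a_u\varphi(M_v)$ is Lipschitz along the translation, with derivative $\varphi(M_v)\partial_ua_u$. By (16),

$$E[Z_u\mid M_v]=0. \tag{22}$$

We next compute $E[sZ_u]$. Applying (16) to $a_u$, conditionally on the other $D-1$ messages, gives $E[(s-s_u)Z_u]=0$. Moreover, translating all the other subtrees by $t$ has the same effect on $a_u$ as translating the subtree of $u$ by $-t$. Applying (16) to those other subtrees, conditionally on $M_u$, gives

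$$-E[s_u\partial_ua_u]=E[a_us_u(s-s_u)].$$

Together these identities show that $E[sZ_u]=E[a_us_us]$. With $Z=\sum_uZ_u$ we obtain

$$E[sZ]=Es^2-\sum_uE[(1-a_u)s_us]. \tag{23}$$

To bound the last sum, use $0\le1-a_u\le(1-\chi_u)+\mathbf 1\{d_u<\delta\}$. At most $k$ of the $\chi_u$ vanish, so Hölder's inequality gives

$$\sum_u(1-\chi_u)|s_u|\le k^{3/4}\Bigl(\sum_us_u^4\Bigr)^{1/4}.$$

The terms $1-\chi_u$ therefore contribute at most

$$k^{3/4}(6DB^2)^{1/4}\sqrt{DB}\le DB/8 .$$

By (21) and the Cauchy–Schwarz inequality, the terms $\mathbf 1\{d_u<\delta\}$ contribute at most

$$D\sqrt{B/(64D)}\,\sqrt{DB}=DB/8 .$$

Hence $E[sZ]\ge DB/4$.

On the other hand, $|\partial_ua_u|\le\delta^{-1}\mathbf 1\{d_u<\delta\}$ almost surely. So (21) gives

$$\|Z\|_2\le D\bigl(\sqrt B+16k^2D^{3/2}\sqrt B\bigr)\le17k^2D^{5/2}\sqrt B .$$

By (22), $E[sZ]=E[(s-s_v)Z]$. Therefore

$$E(s-s_v)^2\ge\frac{(DB/4)^2}{289k^4D^5B}\ge\gamma DB,$$

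and (19) follows from (20).

**(iii) The losses accumulate.** Put $\theta=2(1-\gamma)^{1/b}$ and $B_h=2\theta^h$, and note that $\theta^2\ge3$. We show by induction that every node of height $h$ satisfies

$$I_v\le B_h,\qquad Es_v^4\le6B_h^2 .$$

At a leaf, $I_v\le1$ and $Es_v^4\le3$. At height $h\ge1$, (18) gives $Es_v^4\le18B_{h-1}^2\le6B_h^2$. If $h<b$, then (18) gives $I_v\le2^h\le B_h$. If $h\ge b$, then (19) gives $I_v\le(1-\gamma)DB_{h-b}=B_h$.

The information at the root is consequently at most $2N^{1-\gamma/b}$. Since $D<2^{16}k^3$, the ratio $\gamma/b$ is at least an absolute constant times $k^{-17}$.

For $t\le\frac12\min(q,1-q)$, the set $\{x:|F(x)-q|\le t\}$ is an interval whose length is at most $t$ times a constant depending on $q$. Hence (17) gives

$$P\bigl(|F(\hat\zeta)-q|\le t\bigr)\le C_q\,t\,N^{1/2-\gamma/(2b)}. \tag{24}$$

After enlarging $C_q$ this holds for all $t>0$. It is preserved by averaging over the seed.

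**(iv) A scheme whose deficit is polynomially small in $k$.** We combine the random rounding used in mergeable summaries [1] with a contraction of the ranks at each level. Take $F$ uniform on $[0,1]$ and $k$ large. Put

$$M=\lfloor k/2\rfloor,\qquad\varepsilon=\frac{288\ln M}{M^2},\qquad\lambda=\sqrt{2(1+\varepsilon)}\le2 .$$

Each node forms a sorted list of $2M$ entries. Repeated entries and dummy entries $\pm\infty$ are allowed, and are recorded in the string. Let $Y_v(x)$ be the number of entries not exceeding $x$, minus $M$.

A leaf keeps its observation with probability $1/2$. It replaces it by $-\infty$ with probability $(1-q)/2$ and by $+\infty$ with probability $q/2$. Its list has two copies of the result and $M-1$ dummies of each sign. Thus at a leaf $Y(x)=\pm1$ and $EY(x)=x-q$.

An internal node with children $u,u'$ draws $V$ uniformly from $[0,1)$ and arranges that

$$Y_v(x)=\operatorname{clip}\Bigl\lfloor\frac{Y_u(x)+Y_{u'}(x)}\lambda+V\Bigr\rfloor, \tag{25}$$

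where clip denotes truncation to $[-M,M]$. The right side is a nondecreasing function of $Y_u+Y_{u'}$ that maps $\pm2M$ to $\pm M$. So (25) is realized by selecting, from the merged list, the entries at ranks determined by $V$. The root outputs entry number $M+1$.

Let $Y'$ be an independent copy of $Y=Y_v(x)$. By induction on the height,

$$Ee^{t(Y-Y')}\le e^{t^2/\varepsilon}\qquad(t\in\mathbb R).$$

At a leaf this follows from Hoeffding's lemma. In (25), summation and division by $\lambda$ give the coefficient $1/(\varepsilon(1+\varepsilon))$. The two unbiased roundings add at most $1/4$, leaving a total of at most $1/\varepsilon$. Truncation cannot increase $E\cosh t(Y-Y')$, which equals the left side by symmetry. Jensen's and Markov's inequalities now give

$$P(|Y-EY|\ge M/6)\le2e^{-\varepsilon M^2/144}=2/M^2=:\eta. \tag{26}$$

Let $\mu_h(x)=EY_v(x)$ at height $h$. This function is continuous and nondecreasing, and $\mu_h(q)=0$ by symmetry. The average of (25) over $V$ is $\operatorname{clip}((Y_u+Y_{u'})/\lambda)$.

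Suppose that $x\ge q$ and $\mu_h(x)\le M/5$. Move the argument from $q$ to $x$ in one child at a time. Each move increases this average by a nonnegative amount. If the value of the other child lies in $[-0.4M,0.4M]$, no truncation occurs, because $\lambda>1.4$. By (26) this event has probability at least $1-\eta$, and it is independent of the child being moved. Hence

$$\mu_{h+1}(x)\ge2^\alpha\mu_h(x),\qquad\text{where}\quad 2^\alpha=\frac{2(1-\eta)}\lambda>1 .$$

By continuity and monotonicity, $\mu_{h+1}(x)\ge\min(M/5,2^\alpha\mu_h(x))$ for all $x\in[q,1]$.

For large $N$ it follows that $\mu_H(q+MN^{-\alpha})\ge M/5$. Symmetrically, $\mu_H(q-MN^{-\alpha})\le-M/5$. By (26), the output lies within $MN^{-\alpha}$ of $q$ with probability at least $1-2\eta$. Finally, $\alpha=1/2-O(k^{-2}\log k)$. Bounded values of $k$ are covered by the trivial inequality $\alpha_k\ge0$.

Parts (i)–(iv) together give the second result.

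**THEOREM 2.** *There are absolute constants $c,C>0$ with the following property. For each $0<q<1$ there is a $C_q$ such that every selection scheme of width $k\ge1$ on the complete binary tree with $N$ leaves satisfies*

$$P\bigl(|F(\hat\zeta)-q|\le t\bigr)\le C_q\,t\,N^{1/2-ck^{-17}}$$

*for every continuous $F$ and every $t>0$. Moreover, for $k\ge2$,*

$$\frac12-\frac{C\log k}{k^2}\ \le\ \alpha_k\ \le\ \frac12-\frac c{k^{17}} .$$

## 5. COMPARISONS BETWEEN THE SELECTION AND THE ARITHMETIC METHODS

Count a stored observation, or an integer of $\log_2N$ bits, as one word. Allow each node of a complete binary tree a sufficiently large constant number of words, and let $F$ be continuous and satisfy (1). By Theorem 1, the token estimator has asymptotic efficiency one relative to the sample quantile. By Theorem 2, every selection scheme has an error larger by a power of $N$, even when its counters are free.

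Theorem 2 also applies when $k$ grows with $N$. If $k=o((\log N)^{1/17})$, then $\sqrt N\,|F(\hat\zeta)-q|\to\infty$ in probability. Within the class of selection schemes, forwarding several values does help. Taking iterated medians of groups of $k$ leaves a deficit $1/2-\alpha$ of order $1/\log k$, and the rule (25) reduces it to $O(k^{-2}\log k)$.

The length of the summaries in Theorem 1 is optimal up to a constant factor. Suppose that the root receives two messages of $L$ bits each, and let $F_\theta$ be uniform on $[\theta,\theta+1]$. There are only $2^{2L}$ possible inputs to the root, so for any randomized output rule

$$\int_0^1P_\theta\bigl(|\hat\zeta-\theta-q|\le N^{-1/2}\bigr)\,d\theta\le2^{2L+1}N^{-1/2}.$$

If the estimator has the limit law of the sample quantile for each $\theta$, the left side tends to a positive constant. Thus $L\ge\frac14\log_2N-O(1)$.

The results have several limits. Theorem 1 is asymptotic for each fixed $F$. Its constants are large and the bound (14) improves very slowly with $N$, so we make no claim for practical sample sizes. Its nodes operate on a coded summary, and we have not analyzed single-value formulas such as the midrange mentioned in [12]. Theorem 2 concerns trees in which information travels only upward, so it does not cover alpha–beta pruning, where earlier results control the sampling in later subtrees. We leave open the exact order of $1/2-\alpha_k$, and whether Theorem 1 holds for a deterministic rule.
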